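# Random transpositions and insertions on linear extensions of given height

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the height of a partial order governs two Markov chains on its linear extensions that were suggested by Bubley and Dyer. One transposes two random elements, and the other moves a random element to a random position; both reject illegal moves. For orders with $n$ elements and height at most $h$, where $3\le h\le n$, we determine both worst-case relaxation times up to powers of $\log n$. They are $n^3h$ for transpositions and $\min(n^3h,\,n^{5/2}h^2)$ for insertions. In particular, at any fixed height of at least three, insertions have worst-case relaxation time $n^{5/2}$ up to logarithms, whereas transpositions do not improve on the $n^3$ of adjacent swaps.

## 1. Introduction

Let $P$ be a partial order on $n$ elements, and let $\Omega$ be its set of linear extensions. The *height* of $P$ is the number of elements in a longest totally ordered subset.

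The classical Markov chain on $\Omega$, due to Karzanov and Khachiyan [7], swaps adjacent elements. Bubley and Dyer [2] proved that a weighted version mixes in $O(n^3\log n)$ steps, and Wilson [15] proved the same for the original. Such chains have relaxation time of order $n^3$ even when $P$ is an antichain.

Bubley and Dyer therefore considered two chains with longer moves [2, Section 4]. The *transposition chain* exchanges two random elements. The *insertion chain* deletes a random element and reinserts it at a random position. Both mix in $O(n\log n)$ steps on an antichain, and both have relaxation time $O(n^4)$ in general. They showed that the first attains $n^4$, and that the second can need order $n^2$ steps to mix. Both of their examples have height proportional to $n$. It is natural to ask whether long moves do help when $P$ is not tall.

We know of no earlier bound for these two chains in terms of height. Talvitie et al. [13] compared several chains, including the insertion chain, experimentally. Huber [6] gave a nearly linear sampler for orders of height two and bounded degree. Recently Wang [14] proved that the shuffle of Ayyer et al. [1], in which a blocked element passes its motion on to the element blocking it, mixes in $O(n\log n)$ steps on every order. That shuffle is a faster sampler than anything considered here, and its geometry is one of our tools.

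In this paper we answer the question for every height from three upwards. Let $t_T(n,h)$ and $t_I(n,h)$ be the largest relaxation times of the transposition and insertion chains over orders with $n$ elements and height at most $h$. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *For all sufficiently large $n$ and all $3\le h\le n$,*
$$c\,n^3h\le t_T(n,h)\le Cn^3\min(n,\ h\log^3n),$$
$$c\min(n^3h,\ n^{5/2}h^2)\le t_I(n,h)\le C\min(n^3h,\ n^{5/2}h^2\log^8n).$$
*The upper bounds also hold for $h=1,2$.*

So, in the worst case and up to logarithms, insertions relax faster than adjacent swaps precisely when $h$ is below $n^{1/4}$. From $h=\sqrt n$ upwards they are no better than transpositions. With no restriction on height, their worst case is $\Theta(n^4)$.

**Theorem 2.** *On every order with $n\ge2$ elements and height at most $h$, the mixing time is $O(n^3h\log n)$ for the insertion chain, and $O(n^3\min(n\log n,\ h\log^5n))$ for the transposition chain.*

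The exponent $5/2$ has a simple source. An element lying between two large antichains can hardly move by itself. Insertions can shift it by carrying other elements past it, but two such elements can pass each other only by moving themselves. They may be adjacent for only a fraction $n^{-1/2}$ of the time, and the right move then has probability about $n^{-2}$. Our main task is to show that nothing is much worse.

We do this by solving a Neumann problem on the order polytope, as in Klartag's variance estimates for convex bodies [8]. We control encounters between slow elements by a weighted Bochner identity, of a kind used by Ohsawa and Takegoshi [9] and Qiu and Xia [10]. Our weight is a sum over pairs, in the spirit of the interaction Morawetz estimates of [3].

## 2. Notation and preliminaries

Assume that $P$ has height at most $h\le n$ and that $|\Omega|\ge2$. Put $L=1+\log n$. Expectations are with respect to uniform distributions.

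Each chain stays put with probability $\frac12$. Otherwise it chooses positions $i,j$ independently and uniformly, and either exchanges their elements or moves the element at $i$ to position $j$. The move is rejected if the result is not in $\Omega$.

For $g:\Omega\to\mathbb R$, let $\nabla_{ij}g(X)$ be the change in $g$ on exchanging positions $i$ and $j$, or zero if this is illegal. Let $w_a(X)$ be the number of extensions obtainable from $X$ by reinserting $a$, counting $X$ itself. Let $\bar g_a(X)$ be the average of $g$ over these. Define
$$\mathcal T(g)=\sum_{i<j}E(\nabla_{ij}g)^2,\qquad \mathcal R(g)=\sum_aE\big[w_a(g-\bar g_a)^2\big].$$
The Dirichlet forms of the chains are $\mathcal T/2n^2$ and $\mathcal R/2n^2$. Their relaxation times (inverse spectral gaps) are thus $2n^2\sup_g\operatorname{Var}g/\mathcal T(g)$ and $2n^2\sup_g\operatorname{Var}g/\mathcal R(g)$.

The *order polytope* $O$ consists of the $x\in[0,1]^P$ with $x_a\le x_b$ whenever $a\prec b$. It is a union of congruent simplices indexed by $\Omega$ [12], so we may regard $g$ as a function on $O$. With the other coordinates fixed, $x_a$ ranges over an interval $[x_a^-,x_a^+]$, which we call a *fibre*. Put
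$$\omega_a=x_a^+-x_a^-,\quad d_a=\min(x_a-x_a^-,\ x_a^+-x_a),\quad r_a=d_a+\frac1n,\quad \mu_a=\frac1{nr_a}.$$
Note that $d_a$ is a concave function of $x$.

### Paths

We use the promotion paths of [1], and their continuous form from [14]. Choose $X^1\in\Omega$ uniformly. Obtain $X^{j+1}$ from $X^j$ by exchanging positions $j$ and $j+1$ if this is legal, and otherwise put $X^{j+1}=X^j$. We call $\gamma=(X^1,\dots,X^n)$ a *discrete path*. The element at position $j$ of $X^j$ is its *carrier* at time $j$.

Each carrier passes through all its legal positions and then hands over to an element above it. So a path has at most $h$ carriers. Each $X^j$ is uniform on $\Omega$.

For a *continuous path*, also take $n-1$ independent uniform points of $[0,1]$. For $t\in[0,1]$ of rank $j$ among these points and $t$, let $\gamma(t)\in O$ have these $n$ numbers as its coordinates, in the order $X^j$. The carrier $a(t)$ has coordinate $t$, and $\gamma$ consists of at most $h$ whole fibres joined end to end. If $t$ is uniform, then $(\gamma(t),a(t))$ is uniform on $O\times P$.

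For either kind of path, write $\langle f\rangle_\gamma$ for the average of $f$ along $\gamma$, and $\operatorname{osc}_\gamma f$ for its supremum minus its infimum. For a family $G=(G_a)$, let $\langle G\rangle_\gamma$ be the average of the member indexed by the current carrier. Then
$$Ef=E\langle f\rangle_\gamma,\qquad E\sum_aG_a=nE\langle G\rangle_\gamma. \tag{1}$$
Integrating over each fibre of a continuous path gives
$$n\langle\mu\rangle_\gamma\le2hL,\qquad \langle r^{-2}\rangle_\gamma\le2nh. \tag{2}$$

### The velocity field

Until the end of Section 4, fix $g$ with $Eg=0$ and $Eg^2=1$. Since $O$ is convex, the Neumann problem $-\Delta\varphi=g$ has a solution in the Sobolev space $H^2(O)$ [5, Theorem 3.2.1.3]. Put $v=\nabla\varphi$. The boundary condition says that $v_a=v_b$ on a facet $x_a=x_b$, and that $v_a=0$ on a facet $x_a=0$ or $x_a=1$.

Write $\dot\eta=\sum_av_a\partial_a\eta$ and $\ddot\eta=\sum_{a,b}v_av_b\partial_a\partial_b\eta$. We show in Appendix A that, for every $\eta$ which is $C^2$ on a neighbourhood of $O$,
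$$E\ddot\eta=E\big[\eta(|\nabla v|^2-g^2)\big]+2E[g\dot\eta]. \tag{3}$$
Taking $\eta=1$ gives $E|\nabla v|^2=1$, where $|\nabla v|^2=\sum_{a,b}(\partial_av_b)^2$.

A function in $H^1(O)$ is absolutely continuous on almost every fibre, and its end values are its boundary traces. It is therefore absolutely continuous on almost every continuous path. By the boundary condition, $V(t)=v_{a(t)}(\gamma(t))$ is also absolutely continuous, with $V(0)=V(1)=0$. Hence (1) gives
$$E|v|^2\le nE\sup V^2\le nE\int_0^1V'^2\le1. \tag{4}$$

Moreover $1=-nE\int(g-c_\gamma)V'$ for any constants $c_\gamma$. Take $c_\gamma$ to be the average of $g$ on the underlying discrete path, and apply Cauchy–Schwarz. The continuous path spends expected time $1/n$ in each $X^j$, so
$$1\le nE\operatorname{Var}_\gamma g, \tag{5}$$
where the variance is taken along the discrete path. This inequality also follows from [14].

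The next lemma shows that a function cannot have much mass on certain rare sets unless it oscillates.

**Lemma 1.** *Work either on $\Omega$ with discrete paths or on $O$ with continuous paths. Let $\beta\ge\log n$, and let $B\ge0$ be bounded. Suppose that $B\le\beta+\sum_aG_a$ with $G_a\ge0$, and that every path satisfies $\operatorname{osc}_\gamma B\le1$ and $n\langle G\rangle_\gamma\le\beta$. Then, for every square-integrable $f$,*
$$E[f^2;\,B\ge14\beta]\le E\Big[\min\Big(1,\frac{14\beta}{\inf_\gamma B}\Big)(\operatorname{osc}_\gamma f)^2\Big]+n^{-7}Ef^2.$$

**Proof.** Let $\Psi=e^{B-14\beta}$ where $B\le14\beta$, and $\Psi=14\beta/B$ elsewhere. Along a path, $\Psi$ varies by a factor of at most $e$. Also $\sup_\gamma f^2\le2\langle f^2\rangle_\gamma+2(\operatorname{osc}_\gamma f)^2$. By (1),
$$E[B\Psi f^2]\le\beta E[\Psi f^2]+\beta E\sup_\gamma(\Psi f^2)\le7\beta E[\Psi f^2]+2\beta E\big[(\sup_\gamma\Psi)(\operatorname{osc}_\gamma f)^2\big].$$
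Now $(B-7\beta)\Psi$ is at least $7\beta$ where $B\ge14\beta$, and at least $-7\beta n^{-7}$ everywhere. Rearranging gives the result. □

## 3. The insertion chain

We begin with the easier bound. Along a discrete path, the oscillation of $g$ is at most the sum of its oscillations during the turns of the carriers. By Cauchy–Schwarz and (1),
$$E(\operatorname{osc}_\gamma g)^2\le2h\sum_aE(g-\bar g_a)^2\le2h\mathcal R(g). \tag{6}$$
With (5), this gives $t_I(n,h)\le4n^3h$.

To improve on this, we use the fact that only relative velocities can change the order of the coordinates.

**Lemma 2.** *Let $F\in H^1(O;\mathbb R^P)$ satisfy $F_a-F_b=v_a-v_b$ on the wall $x_a=x_b$, for every incomparable pair $a,b$. Then*
$$1\le C\,\mathcal R(g)\sum_aE\Big[\mu_a\Big((\partial_aF_a)^2+\frac{F_a^2}{r_a^2}\Big)\Big].$$

**Proof.** Apply the divergence theorem to $1=-E[g\operatorname{div}v]$ on each simplex. The boundary of $O$ contributes nothing. An interior wall $x_a=x_b$ contributes the integral of $v_a-v_b$ times the jump of $g$. We may replace $v$ by $F$ there, and so
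$$1=\frac1{\operatorname{vol}O}\sum_a\int\Big(\int F_a\,dg\Big)dx_{-a}. \tag{7}$$
Here $x_{-a}$ denotes the coordinates other than $x_a$, and the inner integral sums $F_a$ times the jumps of $g$ inside the fibre.

Fix a fibre, on which $\bar g_a$ is constant, and put
$$A=\int\big((\partial_aF_a)^2+F_a^2/r_a^2\big)\,dx_a.$$
Within distance $\theta=\min(\omega_a,1/n)$ of either end we have $r_a\le2/n$. Averaging over this interval shows that, at that end,
$$F_a^2\le\frac{8A}{n^2\theta}\le8A\,\frac{1+n\omega_a}{n^2\omega_a}.$$
Let $g_\pm$ be the end values of $g$. Integration by parts gives $(\int F_a\,dg)^2\le CA\Gamma$, where
$$\Gamma=\int(g-\bar g_a)^2dx_a+\frac{1+n\omega_a}{n^2\omega_a}\sum_\pm(g_\pm-\bar g_a)^2.$$
Since $1/(1+n\omega_a)\le\mu_a$, Cauchy–Schwarz in (7) reduces the lemma to
$$\frac1{\operatorname{vol}O}\sum_a\int(1+n\omega_a)\,\Gamma\,dx_{-a}\le C\mathcal R(g).$$

For the first term of $\Gamma$, note that $E[\omega_a\mid X]=(w_a+1)/(n+1)$.

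For the second, fix the relative order of the elements other than $a$. This determines $w=w_a$, and we may assume that $w\ge2$. The corresponding set of $x_{-a}$ has volume $n\operatorname{vol}O/|\Omega|$. On it, $\omega_a$ is a sum of $w$ of the $n$ uniform spacings, so it has mean $w/n$, and its reciprocal has mean $(n-1)/(w-1)$. The contribution is therefore at most $(w+3)\sum_\pm(g_\pm-\bar g_a)^2/|\Omega|$. These contributions sum to at most $C\mathcal R(g)$. □

We think of $\mu_a$ as the mass of $a$. It is large when $a$ is close to being blocked. Put
$$M=\sum_a\mu_a,\qquad M_0=10^5hL^3,\qquad p_a=\frac{\mu_a}{M_0+M}.$$
The central estimate says that heavy elements which are close together have nearly equal velocities.

**Lemma 3.** *We have*
$$E\sum_{a,b}p_ap_b\,\frac{(v_a-v_b)^2}{1/n+|x_a-x_b|}\le\frac{CL^2}{\sqrt n}.$$

**Proof.** The functions $\theta_a=\log\mu_a$ are convex on a neighbourhood of $O$. Hence so is $\Lambda=\log(M_0+\sum_ae^{\theta_a})$. Put
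$$A_1=\sum_ap_av_a^2,\qquad A_2=\sum_ap_a\dot\theta_a^2.$$
By (1), (2) and (4),
$$EA_1\le\frac{2hL}{M_0}E\sup V^2\le\frac1n.$$

To bound $A_2$, consider a fibre of $a$ whose upper end is $x_a^+=x_b$. If that end is $1$, read $v_b$ as zero. On the upper half of the fibre, $|\dot\theta_a|\le|v_b-v_a|/(x_a^+-x_a)$. The boundary condition makes $v_b-v_a$ vanish at the end, so Hardy's inequality gives
$$\int\frac{(v_b-v_a)^2}{(x_a^+-x_a)^2}\,dx_a\le4\int(\partial_av_b-\partial_av_a)^2dx_a.$$
The lower half is similar. Summing over $a$, we get $EA_2\le16E|\nabla v|^2=16$.

Let $\zeta_0$ be the even function with $\zeta_0(0)=0$ and $\zeta_0''(s)=1/(1/n+|s|)$. Obtain $\zeta$ by multiplying $\zeta_0(s)$ by a fixed smooth cutoff in $s\sqrt n$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. On $[-1,1]$ we then have
$$0\le\zeta\le K:=2L/\sqrt n,\qquad|\zeta'|\le CL,\qquad\zeta''\ge\zeta_0''-CL\sqrt n.$$
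We shall apply (3) to
$$\eta=\sum_{a,b}p_ap_b\,\zeta(x_a-x_b)+2K\Lambda,$$
which satisfies $0\le\eta\le CL^2/\sqrt n$.

Suppose first that the $\theta_a$ are smooth. Write $p_ap_b=e^{y_{ab}}$, with $y_{ab}=\theta_a+\theta_b-2\Lambda$. By convexity, the second derivative of $p_ap_b$ in the direction $v$ is at least $-2p_ap_b\ddot\Lambda$. Since $\sum_ap_a\le1$, the term $2K\Lambda$ compensates for this. Therefore
$$\ddot\eta\ge\sum_{a,b}p_ap_b\Big(\zeta''(x_a-x_b)(v_a-v_b)^2+2\dot y_{ab}\,\zeta'(x_a-x_b)(v_a-v_b)\Big).$$
We also have
$$\dot\Lambda^2\le A_2,\qquad\sum_{a,b}p_ap_b\dot y_{ab}^2\le16A_2,\qquad\sum_{a,b}p_ap_b(v_a-v_b)^2\le4A_1.$$
If $W$ denotes the sum in the statement of the lemma, it follows that
$$\ddot\eta\ge W-CL\sqrt n\,A_1-CL\sqrt{A_1A_2},\qquad|\dot\eta|\le CL\sqrt{A_1}+CK\sqrt{A_2}.$$
Substituting in (3) gives
$$EW\le CL\Big(\sqrt n\,EA_1+\sqrt{EA_1\,EA_2}+\sqrt{EA_1}+\sqrt{EA_2/n}\Big)+\frac{CL^2}{\sqrt n}. \tag{8}$$

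In general, mollify each $\theta_a$, which preserves convexity. Inequality (8) involves only the $\theta_a$ and their first derivatives. These converge boundedly almost everywhere, so (8) holds in the limit. The bounds on $EA_1$ and $EA_2$ complete the proof. □

Lemma 3 is effective where $M$ is not much larger than $M_0$. The remaining points are handled by Lemma 1.

**Lemma 4.** *We have $E\big[\sum_av_a^2/r_a^2;\ M\ge M_0\big]\le6h\sqrt n$.*

**Proof.** Divide $[0,1]$ into $n$ equal cells. Let $N_j$ be the number of coordinates in cell $j$, and let $N=\max_jN_j$. For every $t\in[0,1]$,
$$\sum_b\frac1{1+n|x_b-t|}\le3LN.$$

Two points $x,x'$ of a path differ only in the coordinates of its carriers. Considering what determines $d_b(x)$, we obtain
$$\mu_b(x)\le\mu_b(x')+\sum_{a\text{ a carrier}}\frac1{1+n|x_b-x_a|}.$$
Thus $M(x)\le M(x')+3hLN(x)$. Also $|N(x)-N(x')|\le1$, since only one value moves. It follows that
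$$B=\tfrac14\sqrt{M/(hL)+N^2}$$
has oscillation at most one on every path.

Put $q_j=e^{N_j}/\sum_ie^{N_i}$, and let $j(a)$ be the cell containing $x_a$. The entropy of $q$ is at most $\log n$, so
$$N\le\log n+\sum_jq_jN_j=\log n+\sum_aq_{j(a)}.$$
Hence $B\le L+\sum_aG_a$, where $G_a=\mu_a/(hL)+q_{j(a)}$. On a path, $q_j$ is at most $e$ times the corresponding weight computed from the $n-1$ fixed values. Together with (2), this gives $n\langle G\rangle_\gamma\le2+e$.

Lemma 1 therefore applies with $\beta=5L$. By (1), $nE(\operatorname{osc}_\gamma v_b)^2\le E|\nabla v_b|^2$. Taking $f=v_b$, summing over $b$ and using (4), we find that
$$E[|v|^2;\ B\ge70L]\le2/n.$$

Let $\mathcal B$ be the event that $\gamma$ meets $\{M\ge M_0\}$. Such a path lies entirely in $\{B\ge70L\}$. Since $\sup V^2\le2\int|VV'|$, Cauchy–Schwarz and (4) give
$$nE[\sup V^2;\ \mathcal B]\le2\sqrt{2/n}.$$
The lemma now follows from (1) and the second bound in (2). □

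We can now choose the field in Lemma 2. From each velocity we subtract a local average which favours heavy elements. Put
$$\kappa_{ab}=\frac1{r_b^2+(x_a-x_b)^2},\qquad S_a=\sum_b\kappa_{ab},\qquad\lambda_{ab}=\frac{\kappa_{ab}}{S_a},$$
where $b=a$ is included. Let $\chi$ be $1$ where $M\le M_0$, be $0$ where $M\ge2M_0$, and be linear in $M$ between. Define
$$F_a=v_a-\chi\sum_b\lambda_{ab}v_b=(1-\chi)v_a+\chi u_a,\qquad u_a=\sum_b\lambda_{ab}(v_a-v_b).$$
The coefficients are Lipschitz. The subtracted term is the same for any two elements with equal coordinates, so Lemma 2 applies.

Since $|\partial_ar_b|\le1$, we have $|\partial_a\log\kappa_{ab}|\le C\sqrt{\kappa_{ab}}$, and hence $|\partial_a\lambda_{ab}|\le C\lambda_{ab}\sqrt{S_a}$. Also $r_a^{-2}\le S_a$. By Jensen's inequality,
$$(\partial_au_a)^2+\frac{u_a^2}{r_a^2}\le C\sum_b(\partial_av_b)^2+C\sum_b\kappa_{ab}(v_a-v_b)^2.$$

If $\partial_ad_b\ne0$, then either $b=a$, or $b$ is comparable with $a$ and $d_b=|x_a-x_b|$. In both cases $r_b\ge r_a$. Thus $|\partial_aM|\le M/r_a$ and $|\partial_a\chi|\le2/r_a$. Consequently
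$$(\partial_aF_a)^2+\frac{F_a^2}{r_a^2}\le C\sum_b(\partial_av_b)^2+C\,\mathbf 1_{M\ge M_0}\frac{v_a^2}{r_a^2}+C\,\mathbf 1_{M\le2M_0}\sum_b\kappa_{ab}(v_a-v_b)^2.$$

Multiply by $\mu_a\le1$, sum over $a$ and take expectations. The first term contributes at most $C$, and the second at most $Ch\sqrt n$ by Lemma 4. For the third, note that when $M\le2M_0$,
$$\mu_a\kappa_{ab}\le\frac{2n\mu_a\mu_b}{1/n+|x_a-x_b|}\le\frac{18nM_0^2\,p_ap_b}{1/n+|x_a-x_b|}.$$
By Lemma 3 it contributes at most $C\sqrt n\,M_0^2L^2$. Lemma 2 now gives $1\le C\sqrt n\,h^2L^8\,\mathcal R(g)$, and so
$$t_I(n,h)\le Cn^{5/2}h^2L^8.$$

## 4. The transposition chain

All paths in this section are discrete. Cauchy–Schwarz along a path gives
$$E(\operatorname{osc}_\gamma g)^2\le n\mathcal T(g), \tag{9}$$
and hence $t_T(n,h)\le2n^4$ by (5). To bring in the height, we route each adjacent swap through many longer transpositions.

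Suppose that positions $j$ and $j+1$ of $X$ may be exchanged. Call a third position $l$ *free* if all six arrangements of the elements at $j,j+1,l$ are legal. Let $m_j(X)$ be one more than the number of free positions.

For free $l$, the adjacent swap is the product of the legal transpositions $(j,l)$, $(j+1,l)$ and $(j,l)$. Each of these acts injectively, so summing over $j$ and $l$ gives
$$\sum_jE\big[m_j(\nabla_{j,j+1}g)^2\big]\le19\,\mathcal T(g). \tag{10}$$
Let $\rho(\gamma)=\sum_j1/m_j(X^j)$, summed over the steps at which a swap occurs. Then
$$(\operatorname{osc}_\gamma g)^2\le\rho(\gamma)\sum_jm_j(X^j)\big(\nabla_{j,j+1}g(X^j)\big)^2. \tag{11}$$

An *obstacle* for an element $y$ is another element comparable with it, or one of the end positions $0$ and $n+1$. Let $D_y(X)$ be the distance in $X$ from $y$ to its nearest obstacle, and put
$$B=\frac1{5hL}\sum_y\frac1{D_y}.$$
Summing over the turn of each carrier shows that $n\langle1/D\rangle_\gamma\le2hL$.

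**Lemma 5.** *Every path satisfies $\operatorname{osc}_\gamma B\le1$ and $\rho(\gamma)\le ChL^2(1+\min_\gamma B)$.*

**Proof.** The turns of the carriers partition $\{1,\dots,n\}$ into intervals, and each carrier always stays in its own interval. Every other element moves one place to the left, exactly once, within the interval of a carrier incomparable with it.

Call these other elements, and the two ends, *passive*. The distance between two passive objects in $X^j$ is a constant, plus one if position $j$ lies strictly between them.

We first bound $\sum_y(1/D_y(X^i)-1/D_y(X^j))$ by splitting the elements into three classes.

- The carriers contribute at most $h$.
- Elements whose nearest obstacle in $X^i$ is a carrier contribute at most $2hL$.
- Any other $y$ contributes positively only if its distance to that obstacle grows from some $D$ to $D+1$. Then $y$ is within $D$ of position $j$ in $X^j$, and contributes at most $1/(D+1)$. These terms total at most $2L$.

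This proves the first assertion.

The same classes give, for every $i$,
$$\sum_y\max_j\frac1{D_y(X^j)}\le2\sum_y\frac1{D_y(X^i)}+3hL. \tag{12}$$
Indeed, distances between passive objects change by at most a factor of two. A passive element comparable with a carrier stays outside that carrier's interval, so such elements contribute at most $2L$ for each carrier.

Next, write $\operatorname{pos}(y)$ for the position of $y$ in $X$. We claim that, with $m=m_j(X)$,
$$\frac1m\le6\sum_y\frac1{D_y\,(1+|\operatorname{pos}(y)-j|)}. \tag{13}$$
This is immediate if one of the elements at $j,j+1$ has $D_y\le2m+1$. Otherwise the $2m$ positions following $j+1$ exist, and any of them whose element has $D_y>2m+1$ is free. So at least $m+1$ of them have $D_y\le2m+1$, which proves (13).

Finally, sum (13) along the path. The terms in which $y$ is the current carrier total at most $12hL$. For fixed $y$, the factors $1/(1+|\operatorname{pos}(y)-j|)$ at the remaining times sum to at most $2L$. The second assertion now follows from (12). □

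Call a path *good* if $\min_\gamma B<14L$. Every other path lies entirely in $\{B\ge14L\}$. By (10), (11) and Lemma 5,
$$E\big[(\operatorname{osc}_\gamma g)^2;\ \gamma\text{ good}\big]\le ChL^3\mathcal T(g). \tag{14}$$
Now apply Lemma 1 with $\beta=L$. Its factor $\min(1,14L/\min_\gamma B)$ cancels the growth of $\rho$, giving
$$E\big[\langle g^2\rangle_\gamma;\ \gamma\text{ not good}\big]\le ChL^3\mathcal T(g)+n^{-7}. \tag{15}$$
Substituting (14) and (15) in (5), we obtain $1\le CnhL^3\mathcal T(g)+n^{-6}$. Thus $t_T(n,h)\le Cn^3hL^3$, which completes the upper bounds in Theorem 1.

## 5. Lower bounds and mixing times

One family of orders gives both lower bounds. Put $\ell=\lfloor n/8\rfloor$ and $k=\min(h-2,\ell)$, so that $k\ge ch$. Let $P$ be the disjoint union of two orders $Q$ and $Q'$, of sizes $N=\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Each consists of an antichain of size $\ell$, lying below a chain of size $k$, lying below an antichain formed by its remaining elements. The height is $k+2\le h$.

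In a uniform linear extension, the two components are interleaved uniformly. Let $Y_i$ count the elements of $Q'$ that precede the $i$th element of $Q$. For $\ell<i\le\ell+k$, that element is a fixed member $c_i$ of the chain. It has position $i+Y_i$, and $w_{c_i}=1+Y_{i+1}-Y_{i-1}$.

The gaps between the elements of $Q$ are exchangeable, and $Y_i$ is beta-binomial. So for $\ell\le i\le\ell+k$,
$$E[Y_\ell\mid Y_i]=\frac\ell i\,Y_i,\qquad cn\le\operatorname{Var}Y_i\le Cn. \tag{16}$$
Counting interleavings gives
$$\Pr(Y_{i-1}=y,\ Y_{i+1}=y+s)=(s+1)\binom{y+i-2}{i-2}\binom{n-y-s-i-1}{N-i-1}\Big/\binom nN.$$
Both lower indices in the numerator are at least $cn$, and $\binom Rj\le2^R/\sqrt R$. Hence
$$\Pr(Y_{i-1}=y,\ Y_{i+1}=y+s)\le\frac{C(s+1)2^{-s}}{\sqrt n}. \tag{17}$$
Similarly,
$$\Pr(Y_{i+1}-Y_{i-1}=s)=(s+1)\binom{n-s-2}{N-2}\Big/\binom nN\le C(s+1)2^{-s}. \tag{18}$$

**Transpositions.** Take $g=\sum_{i=\ell+1}^{\ell+k}Y_i$. By (16), $\operatorname{Cov}(g,Y_\ell)\ge ckn$, and so $\operatorname{Var}g\ge ck^2n$.

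A legal transposition changes $g$ only if it moves some $c_i$. There are fewer than $w_{c_i}$ such transpositions, and each changes $g$ by less than $w_{c_i}$. By (18),
$$\mathcal T(g)\le\sum_iEw_{c_i}^3\le Ck.$$
The relaxation time is therefore at least $cn^3k$.

**Insertions.** Let $g$ count the pairs in which a member of the chain in $Q'$ precedes a member of the chain in $Q$. Thus
$$g=\sum_{i=\ell+1}^{\ell+k}\psi(Y_i),\qquad\psi(y)=\min(\max(y-\ell,0),k).$$
Put $b=\min(k,\sqrt n)$. By the central limit theorem for hypergeometric variables, the events $Y_i\ge i+\sqrt n$ and $Y_i\le i-\sqrt n$ each have probability at least $c$ when $n$ is large. The values of $\psi$ on these two events differ by at least $b$.

Since $\psi$ is nondecreasing, comparison with an independent copy of $Y_i$ gives $\operatorname{Cov}(\psi(Y_i),Y_i)\ge cb\sqrt n$. By (16), $\operatorname{Cov}(g,Y_\ell)\ge ckb\sqrt n$, and so $\operatorname{Var}g\ge ck^2b^2$.

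Only the reinsertion of a chain element can change $g$. Reinserting $c_i$ changes it by less than $w_{c_i}$, and only if $Y_{i-1}<\ell+k$ and $Y_{i+1}>\ell$. If $Y_{i+1}-Y_{i-1}=s$, this leaves at most $k+s$ values for $Y_{i-1}$. By (17) and (18), the contribution of $c_i$ to $\mathcal R(g)$ is at most
$$C\sum_{s\ge0}(s+1)^42^{-s}\min\Big(1,\frac{k+s}{\sqrt n}\Big)\le\frac{Cb}{\sqrt n}.$$
The same argument applies to the chain in $Q'$. Thus $\mathcal R(g)\le Ckb/\sqrt n$, and the relaxation time is at least
$$cn^{5/2}kb=c\min(n^{5/2}k^2,\ n^3k).$$
This completes the proof of Theorem 1. □

**Proof of Theorem 2.** Write $\operatorname{Ent}f=E[f\log f]-Ef\log Ef$. We use three known results.

1. Wang [14, Theorem 1.1] proves that averaging a nonnegative function on $\Omega$ along discrete paths multiplies its entropy by at most $1-1/n$. Equivalently, $\operatorname{Ent}f\le nE\operatorname{Ent}_\gamma f$.
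2. Rothaus's inequality [11] states that $\operatorname{Ent}g^2\le\operatorname{Ent}(g-Eg)^2+2\operatorname{Var}g$.
3. If a lazy reversible chain on $\Omega$ with uniform stationary distribution and Dirichlet form $\mathcal E$ satisfies $\operatorname{Ent}g^2\le A\,\mathcal E(g)$ for all $g$, then it mixes in $O(A\log\log(3|\Omega|))$ steps [4]. Here this is $O(A\log n)$.

Since $\operatorname{Ent}f\le\max f$, the second result gives $\operatorname{Ent}_\gamma g^2\le3(\operatorname{osc}_\gamma g)^2$. By (6) and (9), we may therefore take $A=O(n^3h)$ for insertions and $A=O(n^4)$ for transpositions.

For the remaining bound, let $Eg=0$ and $Eg^2=1$. On paths that are not good, use $\operatorname{Ent}_\gamma g^2\le\langle g^2\rangle_\gamma\log n$ instead. Then (14) and (15) give
$$\operatorname{Ent}g^2\le CnhL^4\mathcal T(g)+1.$$
Section 4 showed that $1\le CnhL^3\mathcal T(g)$, and Rothaus's inequality removes the condition $Eg=0$. Hence we may take $A=O(n^3hL^4)$ for transpositions. □

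## 6. Conclusions

We have determined the worst-case relaxation times of both of Bubley and Dyer's long-range chains, up to logarithms, at every height from three upwards. Height three is already enough to remove the advantage of random transpositions over adjacent swaps. Random insertions keep an advantage until the height is about $n^{1/4}$.

The mixing time is at least a constant multiple of the relaxation time. So the worst-case mixing time is also determined up to logarithms, for transpositions when $h\ge3$ and for insertions when $h\ge\sqrt n$. We have not determined the worst-case mixing time of insertions at smaller heights, or the worst case of either chain at height two. The powers of $\log n$ in the upper bounds have not been optimized.

## Appendix A. The weighted Bochner identity on a polytope

The identity (3) is standard on smooth domains, where it carries boundary curvature terms. We include a proof for polytopes. Call a field in $H^1(O;\mathbb R^P)$ *tangent* if its normal trace vanishes on every facet.

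**Lemma 6.** *If $u$ and $v$ are tangent fields, then*
$$E[\operatorname{div}u\,\operatorname{div}v]=E\sum_{a,b}\partial_au_b\,\partial_bv_a.$$

**Proof.** Both sides are linear and continuous in $u\in H^1$. The truncations $u\min(1,R/|u|)$ are tangent and converge to $u$, so we may assume that $u$ is bounded.

There are Lipschitz cutoffs which vanish near the faces of codimension two, tend to one almost everywhere, and have gradients tending to zero in $L^2$. The usual logarithmic cutoff in the distance to those faces will do. Multiplying by these, and using a partition of unity, we may assume that $u$ is supported in a ball meeting at most one facet.

If the ball meets a facet, choose orthogonal coordinates in which that facet is a coordinate hyperplane. Both integrands are unchanged by this choice. Extend the normal components of $u$ and $v$ oddly across the hyperplane, and their other components evenly. Tangency ensures that the extensions are in $H^1$, and both integrands extend evenly. The identity is now one for a compactly supported $u$ in a ball, where it follows by smooth approximation and two integrations by parts. □

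To deduce (3), apply the lemma to $v=\nabla\varphi$ and $u=\eta v$. Put $Z=\sum_{a,b}(\partial_a\eta)\,v_b\,\partial_bv_a$. Since $\nabla v$ is symmetric and $\operatorname{div}v=-g$,
$$E[\eta g^2-g\dot\eta]=E\big[\eta|\nabla v|^2+Z\big].$$
The field $\dot\eta v$ lies in $W^{1,1}$ and has zero normal trace, so the divergence theorem gives
$$0=E[\ddot\eta+Z-g\dot\eta].$$
Eliminating $EZ$ gives (3).
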